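# Sharp oracle bounds for online constrained control of linear systems using a reference governor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear systems with state and input constraints whose cost functions are revealed only after each input has been applied. Nonhoff, Köhler and Müller bounded the dynamic regret in this problem by a multiple of the path length of the optimal steady states. Under their assumptions, we construct a scheme that always satisfies the constraints and whose regret, apart from the initial error, is at most $F+O(\log(1+F)+P+P^{2/3}F^{1/3})$. The bound holds simultaneously for all sequences in the benchmark set of steady states, where $P$ is the path length of the sequence and $F$ is its accumulated suboptimality. It does not involve the horizon, and the case $F=0$ is the earlier theorem. We prove that the remainder is optimal up to a constant factor. The scheme places references in the margin between the benchmark set and the true constraints, and we show that this is necessary in general.

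*Keywords:* control of constrained systems, dynamic regret, oracle inequality, online convex optimization, reference governor

## 1. Introduction

Online convex optimization (OCO) deals with decisions that must be made before their cost is known (Zinkevich, 2003). In control, it is used to steer a system towards operating points that change unpredictably. Performance is measured by the dynamic regret $\mathcal R$, the excess of the closed-loop cost over the cost of the optimal steady states.

Nonhoff et al. (2023, Theorem 10) combined online gradient descent with a reference governor. They proved constraint satisfaction and a bound on $\mathcal R$ that is linear in the path length of the optimal steady states. Their approach has since been extended to nonlinear systems and general OCO algorithms (Nonhoff et al., 2024) and to disturbances (Nonhoff et al., 2026). Linear dependence on this path length is unavoidable in the worst case (Li et al., 2019). However, it charges every small fluctuation of the optimum in full, even if a slowly varying sequence of steady states is almost as good. This suggests bounding $\mathcal R$ in terms of an arbitrary sequence, with path length $P$ and accumulated suboptimality $F$.

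Three lines of research in OCO give partial answers. Algorithms for chasing convex functions (Argue et al., 2020; Sellke, 2020) lead to $\mathcal R=O(1+F+P)$, with a factor larger than one in front of $F$. Dynamic regret bounds for strongly convex costs (Baby and Wang, 2022; Wang et al., 2026) have the factor one, but depend on the horizon $T$. The closest result is that of Li and Zhang (2026, Theorem 8), which includes switching costs. Combined with a reference governor, it gives
$$\mathcal R\le F+O\big(\log T+T^{1/3}P^{2/3}\log^{2/3}T\big).\tag{1}$$
Finally, small-loss bounds (Zhao et al., 2020) avoid the horizon by bounding squared gradients by cost values. This argument does not apply to $F$, because the gradient need not vanish at a constrained optimum.

In this paper, we prove that a single controller achieves, apart from the initial error,
$$\mathcal R\le F+O\big(\log(1+F)+P+P^{2/3}F^{1/3}\big),\tag{2}$$
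and we give a matching lower bound. Inequality (2) contains the theorem of Nonhoff et al. (2023). Compared with (1), it replaces $T$ by $F=O(T)$ and removes the factor $\log^{2/3}T$. Unlike Li and Zhang (2026), we use smoothness and the margin around the benchmark set, both of which are part of the control setting. We show that schemes confined to the benchmark set cannot achieve (2) in general.

Several ingredients are borrowed. The governor is that of Nonhoff et al. (2023), the mixing rule is due to Li and Zhang (2026), and the gradient correction is due to Cutkosky (2020). Viewing a decision as a bet on accumulated gradients comes from parameter-free learning (Orabona and Pál, 2016). Thresholds on accumulated statistics were used for restarts by Baby and Wang (2019) and to limit movement by Zhang et al. (2022). The main new steps are a rule that sizes each bet by the suboptimality observed just before it, and an estimate for gradients that point across the boundary of the benchmark set (Lemma 3).

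Section 2 states the problem and Section 3 describes the scheme. Section 4 contains the upper and lower bounds. Section 5 works out an example, and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $\mathcal B$ is the closed unit ball, $\Pi_{\mathcal S}$ is the projection onto $\mathcal S$, and $\oplus$ is the Minkowski sum. A *constant* depends only on the problem data, that is, on the system, the feedback, the sets, the governor, and the parameters in Assumption 3. We write $a\lesssim b$ if $a\le cb$ for a constant $c$.

## 2. Setting

The system and its constraints are
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=C_0x_t+D_0u_t\in\mathcal Y,$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The convex cost function $L_t(u,x)$ is revealed after $u_t$ has been applied.

**Assumption 1.** $(A,B)$ is stabilizable.

**Assumption 2.** $\mathcal Y$ is a compact convex neighborhood of the origin.

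Fix $K$ such that $A_K=A+BK$ is Schur stable, and write $u_t=v_t+Kx_t$. Let $C=C_0+D_0K$ and $S_K=(I-A_K)^{-1}B$. The admissible constant references and their costs are
$$\mathcal S_v=\{v:(CS_K+D_0)v\in\mathcal Y\},\qquad L^s_t(v)=L_t(v+KS_Kv,\,S_Kv).$$

**Assumption 3.** Every $L_t$ is $l_L$-Lipschitz on $\{(u,x):C_0x+D_0u\in\mathcal Y\}$. Every $L_t^s$ is $\alpha$-strongly convex and $l$-smooth on $\mathcal S_v$.

As in Nonhoff et al. (2023), the benchmark is defined on a compact convex set $\mathcal S\subseteq\operatorname{int}\mathcal S_v$, denoted there by $\bar{\mathcal S}_v$:
$$\eta_t=\arg\min_{v\in\mathcal S}L_t^s(v),\qquad \mathcal R=\sum_{t=0}^T\big(L_t(u_t,x_t)-L_t^s(\eta_t)\big).$$
Put $f_t=L_t^s-L_t^s(\eta_t)$. This function is nonnegative on $\mathcal S$, but may be negative outside. For a sequence $z=(z_0,\dots,z_T)$, define
$$F(z)=\sum_{t=0}^Tf_t(z_t),\qquad P(z)=\sum_{t=1}^T\|z_t-z_{t-1}\|.$$

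We assume that $\mathcal S$ has more than one point. Otherwise, the upper bound below follows from Lemma 1 with a constant reference. All gradients are taken within the affine hull $\operatorname{aff}\mathcal S$. Fix $o\in\mathcal S$ and $\varrho,\delta>0$ such that
$$(o+\varrho\mathcal B)\cap\operatorname{aff}\mathcal S\subseteq\mathcal S,\qquad \mathcal S^+:=(\mathcal S\oplus\delta\mathcal B)\cap\operatorname{aff}\mathcal S\subseteq\operatorname{int}\mathcal S_v.$$
Let $\Delta$ be the diameter of $\mathcal S^+$. By Assumption 3, there is a constant $G$ with $\|\nabla f_t\|\le G$ on $\mathcal S^+$.

## 3. OCO-based control using the constraint margin

### 3.1 The reference governor

Choose $\lambda<1$ larger than the spectral radius of $A_K$. We use the contractive version of the maximal output admissible set (Gilbert and Tan, 1991; Nonhoff et al., 2023),
$$\mathcal O=\{(v,e):C(A_K/\lambda)^ke+(CS_K+D_0)v\in\mathcal Y\ \text{ for all }k\ge0\}.$$
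Given desired references $r_t$, the governor sets $v_0=r_0$ and
$$v_t=v_{t-1}+\kappa_t(r_t-v_{t-1}),\tag{3}$$
where $\kappa_t$ is the largest number in $[0,1]$ for which $(v_t,x_t-S_Kv_t)\in\mathcal O$.

**Assumption 4.** $r_0\in\mathcal S$ and $(r_0,x_0-S_Kr_0)\in\mathcal O$.

Nonhoff et al. (2023) state this assumption with $r_0\in\mathcal S_v$, but their proofs use $r_0\in\mathcal S$.

### 3.2 Design of the learners

The desired reference is an average of the outputs of learners $j=1,2,\dots$. They measure the suboptimality of a point $b\in\mathcal S$ by
$$\operatorname{gap}_t(b)=\max_{v\in\mathcal S}\Big\{\nabla f_t(b)^\top(b-v)-\frac\alpha2\|v-b\|^2\Big\}\le G\Delta.$$
The maximizer is $v^*=\Pi_{\mathcal S}(b-\nabla f_t(b)/\alpha)$. With $\chi=\alpha/l$, we have
$$\frac\alpha2\|b-\eta_t\|^2\le f_t(b)\le\operatorname{gap}_t(b)\le f_t(b)/\chi.\tag{4}$$
The first two inequalities follow from strong convexity. The third holds because smoothness gives $0\le f_t(b+\chi(v^*-b))\le f_t(b)-\chi\operatorname{gap}_t(b)$.

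A learner divides time into *epochs* and each epoch into *phases*. An epoch has a base point $b\in\mathcal S$ and a threshold $\Lambda$. A phase has a budget $E\ge0$. Within a phase, we number the time steps by $k=1,2,\dots$ and index all quantities accordingly. Set $\nu=40+512/\alpha$, and let $\Lambda_0\ge\max\{1,G,\sqrt{G\Delta}\}$ be a parameter.

---

**Algorithm 1: Learner $j$**

The first epoch has $b=r_0$ and $\Lambda=\Lambda_0$. The first phase of every epoch has $E=0$. Every phase starts with $s_0=0$ and $X=0$. At its $k$-th step:

1. Output $w_k=\Pi_{\mathcal S^+}(b+d_k)$, where
$$d_k=\frac{\nu a_k}{\Lambda^2}\|s_{k-1}\|^2s_{k-1},\qquad a_k=\frac{E}{\Lambda^2+kE}.$$
2. Let $n_k$ be the unit vector from $w_k$ to $b+d_k$, or zero if these points agree. After the cost is revealed, set
$$g_k=\nabla f_k(w_k)-\min\{0,n_k^\top\nabla f_k(w_k)\}\,n_k,\qquad s_k=s_{k-1}-g_k,$$
and add $\operatorname{gap}_k(b)$ to $X$.
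3. If $\|s_k\|\ge\Lambda$ or $X\ge\Lambda^2$, end the phase, with length $\tau=k$.
   - If $X<\Lambda^2$ and $\tau E<\Lambda^2$, start a new phase of the same epoch, with budget $X$.
   - Otherwise, end the epoch. Let $W$ be the sum of the gaps recorded in it, and let $\hat W=\min\{1,W/\Lambda^2\}$. The next epoch has base point and threshold given by
$$b'=\Pi_{\mathcal S}\Big(\frac1\tau\sum_{i=1}^\tau w_i\Big),\qquad \Lambda'^2=\min\{4^j\Lambda_0^2,\ (1+\hat W)\Lambda^2\}.$$

---

The offset $d_k$ is a bet that the accumulated descent direction persists. By the time $\|s_k\|$ reaches $\Lambda$, the bets have earned an amount of order $\min\{E,\Lambda^2/\tau\}$, up to error terms. A gain of order $E$ cancels the suboptimality of the preceding phase. A gain of order $\Lambda^2/\tau$ pays for moving the base point. Near the boundary of $\mathcal S$, the bets may lie in the margin $\mathcal S^+\setminus\mathcal S$.

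### 3.3 The overall scheme

Let $w_t^j$ be the output of learner $j$ at time $t$, with $w_{-1}^j=r_0$. With the constant $M$ from Lemma 1 below, define
$$\ell_t^j=f_t(w_t^j)+2M\|w_t^j-w_{t-1}^j\|,\qquad J^j=\sum_{t=0}^T\ell_t^j.$$

---

**Algorithm 2: Control scheme**

Given $\beta>0$, at each time $t\ge0$:

**OCO:** Set $r_t=\sum_{j\ge1}p_t^jw_t^j$, where $\sum_jp_t^j=1$ and $p_t^j\propto2^{-j}\exp(-\beta\sum_{i<t}\ell_i^j)$.

**Governor:** Compute $v_t$ as in Section 3.1.

**Input:** Apply $u_t=v_t+Kx_t$.

---

The value $L_t^s(\eta_t)$ cancels from the weights, so $\eta_t$ is never computed. Since $(1+\hat W)\Lambda^2\le\Lambda^2+W$, all learners with $4^j\Lambda_0^2\ge\Lambda_0^2+G\Delta t$ coincide up to time $t$. Hence, step $t$ requires $O(\log(t+2))$ cost evaluations, gradients and projections, and one scalar maximization. No knowledge of $T$, $F$ or $P$ is needed.

## 4. Theoretical analysis

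Throughout the proof of the upper bound, Assumptions 1–4 hold and $T$ is fixed but arbitrary. The constants in Lemmas 1–5 do not depend on $\Lambda_0$, which is chosen last.

We begin with constraint satisfaction and a reduction to OCO with switching costs. The argument is that of Nonhoff et al. (2023, 2024).

**Lemma 1.** *There is a constant $M>0$ with the following property. For any references $r_t\in\mathcal S^+$, the governor is recursively feasible, $y_t\in\mathcal Y$ for all $t$, and*
$$\mathcal R\le F(r)+MP(r)+M\|x_0-S_Kr_0\|.$$

**Proof.** The set $\mathcal O$ is closed and convex. It contains $\mathcal S_v\times\{0\}$ and a neighborhood of the origin. By compactness, $\mathcal S^+\subseteq\theta\mathcal S_v$ for some $\theta<1$. Thus, there is $\delta_1>0$ such that $(v+d,-S_Kd)\in\mathcal O$ whenever $v\in\mathcal S^+$ and $\|d\|\le\delta_1$.

Let $e_t=x_t-S_Kv_t$, and suppose that $v_{t-1}\in\mathcal S^+$ and $(v_{t-1},e_{t-1})\in\mathcal O$. Then $(v_{t-1},A_Ke_{t-1}/\lambda)\in\mathcal O$, where $A_Ke_{t-1}=x_t-S_Kv_{t-1}$. Combine this point and $(v_{t-1}+d,-S_Kd)$ with weights $\lambda$ and $1-\lambda$. This shows that $(v,x_t-S_Kv)\in\mathcal O$ whenever $\|v-v_{t-1}\|\le(1-\lambda)\delta_1$. By induction, the governor is feasible, $v_t\in\mathcal S^+$, $y_t\in\mathcal Y$, and
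$$\kappa_t\ge\underline\kappa:=\min\{1,(1-\lambda)\delta_1/\Delta\}.$$

By (3),
$$\|v_t-r_t\|\le(1-\underline\kappa)\big(\|v_{t-1}-r_{t-1}\|+\|r_t-r_{t-1}\|\big).$$
Hence $\sum_t\|v_t-r_t\|\lesssim P(r)$ and $P(v)\lesssim P(r)$. Since $e_t=A_Ke_{t-1}-S_K(v_t-v_{t-1})$ and $A_K$ is Schur stable, $\sum_t\|e_t\|\lesssim\|e_0\|+P(r)$. Finally, Lipschitz continuity gives $L_t(u_t,x_t)-L_t^s(r_t)\lesssim\|e_t\|+\|v_t-r_t\|$. ∎

Next, we compare the average with the individual learners, following Li and Zhang (2026).

**Lemma 2.** *If $\beta>0$ is a sufficiently small constant, then $F(r)+MP(r)\le J^j+j/\beta$ for all $j\ge1$.*

**Proof.** Let $\mathbb E_t$ denote the average over $j$ with weights $p_t^j$. Put
$$\sigma_t^2=\mathbb E_t\|w_t^j-r_t\|^2,\qquad \mu_t=\mathbb E_t\|w_t^j-w_{t-1}^j\|,\qquad \xi^j=\ell_t^j-f_t(r_t).$$
Then $|\xi^j|\lesssim1$ and $\mathbb E_t(\xi^j)^2\lesssim\sigma_t^2+\mu_t$. Take $\beta$ so small that $\beta|\xi^j|\le1$. Strong convexity and the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ give
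$$f_t(r_t)+\frac\alpha2\sigma_t^2+2M\mu_t\le\mathbb E_t\ell_t^j\le-\frac1\beta\log\mathbb E_te^{-\beta\ell_t^j}+\beta\,\mathbb E_t(\xi^j)^2.$$
Since $\mathbb E_t(w_t^j-r_t)=0$, the movement caused by the change of weights is
$$\mu_t':=\Big\|\sum_j(p_{t+1}^j-p_t^j)w_t^j\Big\|=\frac{\|\mathbb E_t[(e^{-\beta\xi^j}-1)(w_t^j-r_t)]\|}{\mathbb E_te^{-\beta\xi^j}}\lesssim\beta(\sigma_t^2+\mu_t).$$
For small $\beta$, we therefore have
$$f_t(r_t)+M(\mu_t+\mu_t')\le-\frac1\beta\log\mathbb E_te^{-\beta\ell_t^j}.$$
Sum over $t$ and use $\|r_t-r_{t-1}\|\le\mu_t+\mu_{t-1}'$. The right-hand sides telescope to $-\beta^{-1}\log\sum_i2^{-i}e^{-\beta J^i}\le J^j+j/\beta$. ∎

We now study one phase of one learner. Steps after time $T$ are discarded. Let $\tau\ge1$ be the number of remaining steps and $X$ the sum of their gaps. The correction in Algorithm 1 does not increase the norm of the gradient, so
$$\|g_k\|\le G,\qquad\|s_k\|\le2\Lambda,\qquad X\le2\Lambda^2.$$
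Both $\|w_k-b\|$ and $\|b+d_k-w_k\|$ are at most $\|d_k\|$. The projection and the correction are inactive unless $\|d_k\|>\delta$. Together with smoothness, this gives
$$\|g_k-\nabla f_k(b)\|\lesssim\|d_k\|,\qquad\|b+d_k-w_k\|\lesssim\|d_k\|^2.\tag{5}$$
Moreover, $g_k^\top n_k\ge0$, the vector $g_k-\nabla f_k(w_k)$ is a nonnegative multiple of $n_k$, and $n_k^\top(w_k-v)\ge0$ for $v\in\mathcal S$. Strong convexity thus yields
$$f_k(w_k)-f_k(v)\le g_k^\top(b+d_k-v)-\frac\alpha2\|w_k-v\|^2\qquad(v\in\mathcal S).\tag{6}$$

Let $\pi_k=a_k-a_{k+1}=a_ka_{k+1}$ for $k<\tau$, and let $\pi_\tau=a_\tau$. Then $\sum_k\pi_k=a_1\le\min\{1,E\}$. For any function $h$ with $h(0)=0$, summation by parts gives
$$\sum_{k=1}^\tau a_k\big(h(s_k)-h(s_{k-1})\big)=\sum_{k=1}^\tau\pi_kh(s_k).\tag{7}$$
The gain of the bets and their error terms will be measured by
$$\Gamma=\frac1{\Lambda^2}\sum_{k=1}^\tau\pi_k\|s_k\|^4,\qquad Q=\frac1{\Lambda^2}\sum_{k=1}^\tau a_k(1+\|s_{k-1}\|^2)\|g_k\|.$$
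Since $a_{k+1}^2\le\pi_k$ for $k<\tau$, we have
$$\sum_ka_k^2\le2a_1,\qquad\sum_ka_k^2\|s_{k-1}\|^4\le\Lambda^2\Gamma,\qquad\sum_k\|d_k\|^2\le4\nu^2\Gamma.\tag{8}$$

The following lemma is the key estimate. A gradient can be large although the gap is small. All such gradients lie close to a common pointed cone, so they cannot cancel each other and must contribute to $\Gamma$.

**Lemma 3.** *Uniformly in $\varepsilon\in(0,1]$,*
$$Q\lesssim\Big(\varepsilon+\frac1{\varepsilon\Lambda^2}\Big)\Gamma+\frac{X+E}{\varepsilon^3\Lambda^2}.$$

**Proof.** Let $\hat b=b-o$ and $q_k=\|b-\eta_k\|+\|d_k\|$. Optimality of $\eta_k$, tested on the ball of radius $\varrho$ around $o$, gives
$$\varrho\|\nabla f_k(\eta_k)\|\le\nabla f_k(\eta_k)^\top(o-\eta_k)\le-\hat b^\top\nabla f_k(\eta_k)+Gq_k.$$
By (5) and smoothness, $\|g_k-\nabla f_k(\eta_k)\|\lesssim q_k$. Hence, for a constant $c$,
$$\varrho\|g_k\|\le-\hat b^\top g_k+cq_k.\tag{9}$$

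For a number $h_0\ge1$, define
$$h(s)=(h_0+\|s\|^2)\,\hat b^\top s+\frac4{3\varrho^2}(\hat b^\top s)^3,\qquad\omega(s)=h_0+\|s\|^2+\frac4{\varrho^2}(\hat b^\top s)^2.$$
Then $\nabla h(s)=\omega(s)\hat b+2(\hat b^\top s)s$, and $2|\hat b^\top s|\,\|s\|\le\varrho\,\omega(s)/2$. Thus, (9) implies
$$-\nabla h(s)^\top g_k\ge\omega(s)\Big(\frac\varrho2\|g_k\|-cq_k\Big).$$
The Hessian of $h$ does not depend on $h_0$ and has norm $\lesssim\|s\|$. Therefore,
$$h(s-g_k)-h(s)\ge-\nabla h(s)^\top g_k-c'(1+\|s\|)\|g_k\|$$
with a constant $c'$ independent of $h_0$. Fix the constant $h_0$ so large that $c'(1+\|s\|)\le\varrho(h_0+\|s\|^2)/4$ for all $s$. We obtain
$$\frac\varrho4\,\omega(s_{k-1})\|g_k\|\le h(s_k)-h(s_{k-1})+c\,\omega(s_{k-1})q_k.$$

Multiply by $a_k$, sum, and apply (7). Since $1+\|s\|^2\le\omega(s)\lesssim1+\|s\|^2$,
$$\Lambda^2Q\lesssim\sum_k\pi_k|h(s_k)|+\sum_ka_k(1+\|s_{k-1}\|^2)q_k.$$
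We have $|h(s)|\lesssim1+\|s\|^3\lesssim\varepsilon\|s\|^4+\varepsilon^{-3}$, so the first sum is $\lesssim\varepsilon\Lambda^2\Gamma+\varepsilon^{-3}a_1$. By Young's inequality and (8), the second sum is $\lesssim\varepsilon\Lambda^2\Gamma+a_1+\varepsilon^{-1}\sum_kq_k^2$. Finally, (4) and (8) give $\sum_kq_k^2\lesssim X+\Gamma$, and $a_1\le E$. ∎

Define the cost $J$ of the phase as $\sum_kf_k(w_k)$ plus $2M$ times the learner's movement. This includes the move to the first output of the next phase, if that phase starts by time $T$. The costs of the phases of learner $j$ add up to $J^j$.

**Lemma 4.** *There are constants $c_1>0$ and $c_2\ge2$ such that the following holds for all sufficiently large $\Lambda_0$. Let $\tilde J=J+\nu\Gamma/8-c_1(X+E)/\Lambda^2$. Let $z_1,\dots,z_\tau\in\mathcal S$, and let $\bar w,\bar z$ be the averages of $w_k,z_k$ over the phase. Then*
$$\tilde J\le X,\tag{10}$$
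$$\tilde J\le\sum_kf_k(z_k)+2\Lambda\Big(\|b-z_\tau\|+\sum_{k<\tau}\|z_{k+1}-z_k\|\Big)-\frac{\alpha\tau}2\|\bar w-\bar z\|^2,\tag{11}$$
$$\chi X\le J+c_2\Gamma.\tag{12}$$

**Proof.** The function $\|s\|^4/4$ is convex. Its gradient is $\phi(s)=\|s\|^2s$, and its Hessian has norm at most $3\|s\|^2$. Thus,
$$0\le\tfrac14\|s_k\|^4-\tfrac14\|s_{k-1}\|^4+\phi(s_{k-1})^\top g_k\lesssim(1+\|s_{k-1}\|^2)\|g_k\|.$$
Multiplying by $\nu a_k/\Lambda^2$, summing, and using (7), we get
$$0\le\sum_kg_k^\top d_k+\frac\nu4\Gamma\lesssim Q.\tag{13}$$

Next, let $V=\sum_{k<\tau}\|d_{k+1}-d_k\|$. For $k<\tau$,
$$d_{k+1}-d_k=\frac\nu{\Lambda^2}\Big(a_k\big(\phi(s_k)-\phi(s_{k-1})\big)-\pi_k\phi(s_k)\Big).$$
The increments of both $\phi(s_k)$ and $\|s_k\|^3$ have size $\lesssim(1+\|s_{k-1}\|^2)\|g_k\|$. Applying (7) to $\|s\|^3$ therefore shows that $V\lesssim Q$.

Since $d_1=0$ and projections are nonexpansive, all $w_k$ lie within distance $V$ of $b$. So does the first output of the next phase, which is $b$ or $\Pi_{\mathcal S}(\bar w)$. Hence, the movement in the phase is at most $3V$.

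Apply Lemma 3, choosing first a small constant $\varepsilon$ and then a large $\Lambda_0$. Together with (13) and $V\lesssim Q$, this gives
$$\sum_kg_k^\top d_k+6MV\le-\frac\nu8\Gamma+c_1\frac{X+E}{\Lambda^2}.$$
Summing (6) now yields
$$\tilde J\le\sum_k\Big(f_k(z_k)+g_k^\top(b-z_k)-\frac\alpha2\|w_k-z_k\|^2\Big).$$
The choice $z_k=b$ and (4) prove (10). Inequality (11) follows from Jensen's inequality, $\|s_k\|\le2\Lambda$, and
$$\sum_kg_k^\top(b-z_k)=s_\tau^\top(z_\tau-b)-\sum_{k<\tau}s_k^\top(z_{k+1}-z_k).$$

Finally, convexity and (5) give, for a constant $c$,
$$f_k(b)-f_k(w_k)\le\nabla f_k(b)^\top(b-w_k)\le-g_k^\top d_k+c\|d_k\|^2.$$
Summing and using (4), (8) and the left inequality in (13) proves (12). ∎

We now add up the phases. Let $W^j$ be the sum of all gaps recorded by learner $j$ up to time $T$. For $z\in\mathcal S^{T+1}$, put
$$U_j=F(z)+4\Lambda_0\|r_0-z_0\|+16\cdot2^j\Lambda_0P(z).$$

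**Lemma 5.** *There are constants $c_3,c_4>0$ such that, for all sufficiently large $\Lambda_0$, all $z\in\mathcal S^{T+1}$ and all $j\ge1$,*
$$J^j\le(1+4^{-j})(U_j+3c_3j),\qquad J^1+c_4W^1\le2U_1.$$

**Proof.** Consider an epoch $I$ of learner $j$, cut off at time $T$, with phases $i=1,\dots,N$. Let $J_I,\Gamma_I,F_I,W$ be the sums over the epoch of the phase costs, the gains, the values $f_t(z_t)$, and the gaps. Let $\hat W=\min\{1,W/\Lambda^2\}$. Denote by $z^I$ the value of $z$ at the first step of $I$. Let $P_I$ be the path length of $z$ from that step to the first step of the next epoch, or to time $T$ for the last epoch.

A phase $i<N$ does not end the epoch, so it finishes with $\|s_\tau\|\ge\Lambda$ and $\tau E_i<\Lambda^2$. Hence $\Gamma_i\ge\Lambda^2a_\tau\ge E_i/2$. Since $E_{i+1}=X_i$, it follows that
$$\sum_{i\le N-2}X_i\le2\Gamma_I.$$
The remaining phases, at most two, have total gap at most $4\Lambda^2\hat W$. If $\Lambda_0^2\ge2c_1$, then
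$$\frac{c_1}{\Lambda^2}\sum_i(X_i+E_i)\le\frac{2c_1W}{\Lambda^2}\le2\Gamma_I+8c_1\hat W.$$
Apply (10) to the phases $i\le N-2$ and (11) to the others. Because $f_t(z_t)\ge0$, we obtain
$$J_I+\Big(\frac\nu8-4\Big)\Gamma_I\le F_I+4\Lambda\|b-z^I\|+8\Lambda P_I+8c_1\hat W-\frac{\alpha\tau}2\|\bar w-\bar z\|^2,\tag{14}$$
where $\tau,\bar w,\bar z$ now refer to phase $N$.

Suppose that another epoch $I'$ starts by time $T$. Since $\Lambda'\le2\Lambda$ and $b'=\Pi_{\mathcal S}(\bar w)$,
$$4\Lambda'\|b'-z^{I'}\|\le8\Lambda\big(\|\bar w-\bar z\|+P_I\big)\le\frac{\alpha\tau}2\|\bar w-\bar z\|^2+\frac{32\Lambda^2}{\alpha\tau}+8\Lambda P_I.\tag{15}$$
There are two ways in which $I$ can have ended.

*Case 1:* $X_N\ge\Lambda^2$. Then $\hat W=1$ and $\Lambda^2/\tau\le G\Delta\hat W$.

*Case 2:* $\|s_\tau\|\ge\Lambda$ and $\tau E_N\ge\Lambda^2$. Then $\Gamma_I\ge\Lambda^2a_\tau\ge\Lambda^2/(2\tau)$.

Recall that $\nu/8=5+64/\alpha$, and set $c_3=8c_1+32G\Delta/\alpha$. In both cases, (14) and (15) give
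$$J_I+\Gamma_I+4\Lambda'\|b'-z^{I'}\|\le F_I+4\Lambda\|b-z^I\|+16\Lambda P_I+c_3\hat W.$$
For the last epoch, (14) gives the same inequality without the term containing $b'$. Let $\Gamma^j$ be the total gain of the learner. Summing over the epochs, we get
$$J^j+\Gamma^j\le U_j+c_3\sum_I\hat W.$$
By (12), $\chi W^j\le J^j+c_2\Gamma^j$. Thus, for every $\theta\in(0,1/c_2]$,
$$(1-\theta)J^j+\theta\chi W^j\le U_j+c_3\sum_I\hat W.\tag{16}$$

Every epoch with $\Lambda<2^j\Lambda_0$, except possibly the last such epoch, multiplies $\Lambda^2$ by $1+\hat W\ge2^{\hat W}$. These epochs therefore contribute at most $2j+1\le3j$ to the sum in (16). Hence,
$$\sum_I\hat W\le\min\Big\{3j+\frac{W^j}{4^j\Lambda_0^2},\ \frac{W^j}{\Lambda_0^2}\Big\}.$$
Let $\Lambda_0^2\ge2c_2c_3/\chi$. The first bound and the choice $\theta=c_3/(\chi4^j\Lambda_0^2)\le4^{-j}/(2c_2)$ prove the first claim. The second bound and $\theta=1/c_2\le1/2$ prove the second claim, with $c_4=\chi/(2c_2)$. ∎

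We can now prove the main result.

**Theorem 6.** *Let Assumptions 1–4 hold. There are constants $\beta,\Lambda_0,K_{\mathcal R}>0$ such that Algorithm 2 is recursively feasible, $y_t\in\mathcal Y$ for all $t$, and, for every $T\ge0$ and every $z\in\mathcal S^{T+1}$,*
$$\mathcal R\le F(z)+K_{\mathcal R}\Big(I_0(z)+\log(1+F(z))+P(z)+P(z)^{2/3}F(z)^{1/3}\Big),\tag{17}$$
*where $I_0(z)=\|x_0-S_Kz_0\|+\|r_0-z_0\|$.*

**Proof.** Fix $\beta$ as in Lemma 2. Then fix $\Lambda_0$ as in Lemma 5, large enough that also $3c_4\Lambda_0^2\ge1/\beta$. From here on, $\Lambda_0$ is a constant. Write $F=F(z)$ and $P=P(z)$. Feasibility and constraint satisfaction follow from Lemma 1. Since $\|x_0-S_Kr_0\|\lesssim I_0(z)$, it remains to bound $F(r)+MP(r)$.

*Case 1:* $F\le1$. If $W^1\le3\Lambda_0^2$, the cap on the threshold has no effect up to time $T$, because $(1+\hat W)\Lambda^2\le\Lambda^2+W$. All learners then coincide, and $F(r)+MP(r)\le J^1$. If $W^1>3\Lambda_0^2$, then $1/\beta\le c_4W^1$, and we use Lemma 2. In either situation,
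$$F(r)+MP(r)\le J^1+c_4W^1\le2U_1.$$
This proves (17), since $F\le2\log(1+F)$.

*Case 2:* $F>1$. By Lemmas 2 and 5, for every $j\ge1$,
$$F(r)+MP(r)-F\lesssim I_0(z)+j+2^jP+4^{-j}F.$$
Take the smallest $j\ge1$ with $2^j\ge\min\{F^{1/2},(F/P)^{1/3}\}$, where $F/0=\infty$. Then
$$j\lesssim\log(1+F),\qquad2^jP\le2P+2P^{2/3}F^{1/3},\qquad4^{-j}F\le1+P^{2/3}F^{1/3}.$$
This proves (17). ∎

For $z=\eta$, we have $F(z)=0$, and (17) is the bound of Nonhoff et al. (2023, Theorem 10), including its dependence on the initial errors. Other choices of $z$ give the following bounds.

**Corollary 7.** *There is a constant $K'$ such that, for all $T\ge0$, $z\in\mathcal S^{T+1}$ and $\varepsilon\in(0,1]$,*
$$\mathcal R\le(1+\varepsilon)F(z)+K'\Big(I_0(z)+\log\frac2\varepsilon+\frac{P(z)}{\sqrt\varepsilon}\Big),$$
$$\sum_{t=0}^T\big(L_t(u_t,x_t)-L_t^s(z_t)\big)\le K'\Big(I_0(z)+\log(T+2)+T^{1/3}P(z)^{2/3}\Big).$$

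**Proof.** For the first bound, use Young's inequality and $\log(1+F)\le\log(1+a)+F/a$ with $a=2K_{\mathcal R}/\varepsilon$. For the second, use $F(z)\le G\Delta(T+1)$ and $P(z)\le\Delta T$. ∎

Finally, we show that the remainder in (17) cannot be improved, and that leaving $\mathcal S$ is necessary. A *controller* is any rule that determines $u_t$ from $x_0$ and $L_0,\dots,L_{t-1}$, and we write $v_t=u_t-Kx_t$. Note that Assumption 3 forces $\mathcal S_v$ to be bounded. Part (i) uses standard estimation arguments; compare Li and Zhang (2026, Theorem 4).

**Theorem 8.** *Let Assumptions 1, 2 and 4 hold, and let $\mathcal S_v$ be bounded. The following statements hold with costs that satisfy Assumption 3 for $\alpha=l=1$ and a fixed $l_L$.*

*(i) There is a constant $c>0$ such that, for every controller and all $\bar P,\bar F\ge0$, there are a horizon $T$, costs, and $z\in\mathcal S^{T+1}$ with $P(z)\le\bar P$, $F(z)\le\bar F$ and*
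$$\mathcal R\ge F(z)+c\big(1+\log(1+\bar F)+\bar P+\bar P^{2/3}\bar F^{1/3}\big).$$

*(ii) If $m\ge2$, there is a compact convex set $\mathcal S\subseteq\operatorname{int}\mathcal S_v$ containing $r_0$ with the following property. Let $\theta<1/2$, and consider any controller that keeps $v_t\in\mathcal S$. For arbitrarily large $\bar F$, there are a horizon $T$, costs, and $z\in\mathcal S^{T+1}$ with*
$$P(z)\le2,\qquad F(z)\le\bar F,\qquad\mathcal R\ge F(z)+\bar F^{\theta}.$$

**Proof.** Let $H$ be the Huber function that equals $\|v\|^2/2$ for $\|v\|\le\operatorname{diam}\mathcal S_v$ and grows linearly in $\|v\|$ beyond. We use random costs for which the restrictions on $P(z)$ and $F(z)$ hold in every realization. It then suffices to bound $\mathbb E[\mathcal R-F(z)]$ from below.

(i) Identify a segment of length $2\varrho$ in $\mathcal S$ with $[-1,1]$. Let $L_t(u,x)=H(u-Kx-\eta_t)$, where $\eta_t$ is a random endpoint of the segment. Let $\hat v_t\in[-1,1]$ be the projection of $v_t$ onto the segment. For $z_t\in[-1,1]$,
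$$\mathcal R\ge\frac{\varrho^2}2\sum_t(\hat v_t-\eta_t)^2,\qquad F(z)=\frac{\varrho^2}2\sum_t(z_t-\eta_t)^2.$$
If, given $z$, the $\eta_t$ are independent with means $z_t$, then
$$\mathbb E[\mathcal R-F(z)]\ge\frac{\varrho^2}2\sum_t\mathbb E(\hat v_t-z_t)^2.\tag{18}$$
Put $p=\bar P/\varrho$ and $q=\bar F/(4\varrho^2)$. Then $T+1\le2q$ implies $F(z)\le\bar F$. We use three constructions.

First, let $T=\lfloor p/2\rfloor$, let the $\eta_t$ be independent fair signs, and set $z=\eta$. Then $F(z)=0$, $P(z)\le\bar P$, and $\mathbb E\mathcal R\ge\varrho^2(T+1)/2\gtrsim1+p$.

Second, suppose that $q\ge1$. Let $T+1=\lfloor2q\rfloor$, and let $z$ be constant and uniformly distributed on $[-1,1]$. Its expected posterior variance after $t$ observations is $2/(3(t+2))$. Thus, the right-hand side of (18) is $\gtrsim\log(1+q)$.

Third, suppose that $q\ge p$ and $p^2q\ge1$. Use $N'=\lfloor p^{2/3}q^{1/3}\rfloor$ blocks of length $N=\lceil(q/p)^{2/3}\rceil$. On each block, let $z_t=\pm a$ with an independent fair sign, where $a=1/(4\sqrt N)$. Then $NN'\le2q$ and $P(z)\le2\varrho aN'\le\bar P$. The two laws of the observations in a block have Kullback–Leibler divergence at most $4Na^2=1/4$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\mathbb E(\hat v_t-z_t)^2\ge a^2/2$, and the right-hand side of (18) is at least $\varrho^2N'/64$.

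Whenever the second or third construction is unavailable, the corresponding term is at most $1+p$. The best of the three constructions proves (i).

(ii) In a plane through $r_0$, let $\mathbf t_i$ be the unit vector with angle $-2^{-i}$. Define $\zeta_1=r_0$ and $\zeta_{i+1}=\zeta_i+c_02^{-i^2}\mathbf t_i$. Let $\mathcal S$ be the closed convex hull of these points, where $c_0\in(0,1]$ is small enough that $\mathcal S\subseteq\operatorname{int}\mathcal S_v$.

Fix a large $k$. Put $d=c_02^{-k^2}$ and $\sigma=2^{-k-1}$, and let $\mathbf n$ be $\mathbf t_k$ rotated by $+\pi/2$. Define
$$\psi_0(v)=(\mathbf n+\sigma\mathbf t_k)^\top(v-\zeta_k),\qquad\psi_1(v)=(\mathbf n-\sigma\mathbf t_k)^\top(v-\zeta_{k+1}).$$
For $i\ne k$, the angle between $\mathbf t_i$ and $\mathbf t_k$ lies in $[\sigma,1/2]$. Along the sequence $\zeta_i$, the function $\psi_0$ therefore decreases up to $\zeta_k$ and increases afterwards. The same holds for $\psi_1$ and $\zeta_{k+1}$. Likewise, $\mathbf n^\top(v-\zeta_k)\ge0$ on $\mathcal S$. Hence, on $\mathcal S$,
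$$\psi_0\ge0,\qquad\psi_1\ge0,\qquad\psi_0+\psi_1\ge\sigma d.$$

Draw independent fair bits $\iota_t$ and set
$$L_t(u,x)=\psi_{\iota_t}(u-Kx)+H(u-Kx-\zeta_{k+\iota_t}).$$
Then $\eta_t=\zeta_{k+\iota_t}$ and $L_t^s(\eta_t)=0$. A controller with $v_t\in\mathcal S$ has expected cost at least $\sigma d/2$ per step.

Use $N'=\lceil1/d\rceil$ blocks of length $N=\lfloor\sigma^2/(4d^2)\rfloor$. On each block, let $z_t$ be a most frequent value of $\eta_t$. Each step with $z_t\ne\eta_t$ contributes $\sigma d+d^2/2$ to $F(z)$. A block has at most $N/2$ such steps, and by Khintchine's inequality it has at most $N/2-\sqrt N/4$ in expectation. Therefore, $P(z)\le2$, $F(z)\le N$, and
$$\mathbb E[\mathcal R-F(z)]\ge\frac{N'}4\big(\sqrt N\sigma d-Nd^2\big)\ge\frac{\sigma\sqrt N}8.$$
As $k\to\infty$, we have $N\to\infty$ and $\sigma=N^{-o(1)}$. The claim follows with $\bar F=N$. ∎

On the instances in part (ii), Algorithm 2 achieves $\mathcal R\le F(z)+O(\bar F^{1/3})$. Thus, Theorem 6 cannot be obtained by combining the governor with any OCO algorithm whose outputs stay in $\mathcal S$.

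## 5. Example

Let $x_{t+1}=u_t\in\mathbb R^2$, $K=0$, and $y_t=u_t\in[-1,1]^2$. Take $\mathcal S=[-\frac12,\frac12]^2$ and $x_0=r_0=(0,\frac12)$. For $T\ge16$ and $\varepsilon=T^{-1/2}$, consider
$$L_t(u,x)=\tfrac12\big\|u-(\vartheta_t+(-1)^t\varepsilon,\ 1)\big\|^2+\|u-x\|,$$
where the drift $\vartheta_t\in[-\frac14,\frac14]$ has path length at most one. The optimal references are $\eta_t=(\vartheta_t+(-1)^t\varepsilon,\frac12)$.

The sequence $z_t=(\vartheta_t,\frac12)$ has $F(z)\le1$ and $P(z)\le1$. Theorem 6 therefore gives $\mathcal R=O(1)$, uniformly in $T$. In contrast, $P(\eta)\ge2\sqrt T-1$, so the bound of Nonhoff et al. (2023) is of order $\sqrt T$. If the drift has path length one, the bound (1) at $z$ is of order $T^{1/3}\log^{2/3}T$. The squared gradients at $z_t$ sum to at least $T/4$, because a constraint of $\mathcal S$ is active throughout.

The order $\sqrt T$ is actually incurred by the scheme of Nonhoff et al. (2023). Let $\vartheta_t=0$, and let $\gamma\in(0,1]$ be its step size. The governor is inactive, and the first input component satisfies
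$$u_{t+1,1}=(1-\gamma)u_{t,1}+\gamma(-1)^t\varepsilon.$$
By induction, $(-1)^{t+1}u_{t,1}\in[0,\gamma\varepsilon]$. Hence $\|u_t-x_t\|\ge\gamma\varepsilon$ for $t\ge1$, and $\mathcal R\ge\gamma\sqrt T$.

## 6. Conclusion

We have shown that the path-length bound for OCO-based control with a reference governor is one endpoint of an oracle inequality with leading constant one and a remainder of optimal order. No additional assumptions are needed, but the controller must in general use the margin around the benchmark set. The price is a logarithmically growing number of gradient evaluations per step, and constants that depend on the width of the margin and on the inradius of that set. We have not optimized these constants, and we leave open whether one gradient evaluation per step suffices.
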